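# When "Go with the winners" beats simulated annealing on matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimitriou and Impagliazzo offered a matching problem as an example on which their "Go with the winners" algorithm is exponentially faster than simulated annealing. We show that no such example exists when the algorithm's random walks are long enough to mix, as their analysis requires. On every graph, the number of particles then needed is the ratio of near-maximum to maximum matchings, up to factors polynomial in the size of the graph. A fixed temperature does as well, up to a polynomial.

We then prove a separation for walks that are too short to mix. On a family of multigraphs with $m$ edges, three-step walks and a suitable polynomial number of particles find a perfect matching with high probability. Annealing from the empty matching needs $\exp(m^{\Omega(1)})$ steps under every schedule fixed in advance.

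## 1 Introduction

A local search heuristic can spend its time on one long trajectory or on a population of short ones that compete. Simulated annealing does the former, and "Go with the winners" [AV94] does the latter. Maximum matching is a natural place to compare them, because annealing is unusually well understood there.

Dimitriou and Impagliazzo [DI96] showed that "Go with the winners" succeeds on balanced search graphs whose consecutive levels have polynomially related sizes and are joined by expanders. Their one concrete application, in their Section 6, is a matching problem that meets these conditions. They also state that annealing takes exponential time on it under every cooling schedule. The proofs are not included.

For the standard form of annealing, these statements are incompatible. When consecutive levels have polynomially related sizes, a theorem of Jerrum and Sinclair [JS89] gives a fixed temperature that finds a maximum matching in polynomial time. This reopens the question of whether "Go with the winners" can beat annealing on matchings.

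We show that the answer depends on the length of the algorithm's random walks.

- For long walks, Theorem 1 determines the number of particles needed on every graph, up to polynomial factors. The positive result of [DI96] extends to all graphs with polynomial level ratios, and to no others.
- For walks of three steps, Theorem 2 gives a separation. Our instances have parallel edges, the population lies in a specified polynomial range, and the annealing schedule is arbitrary but fixed in advance. On these instances, lengthening the walks makes the algorithm fail.

**Earlier work.** Sasaki and Hajek [SH88] proved exponential lower bounds for annealing on matchings, and Giel and Wegener [GW04] studied simple evolutionary algorithms on the same problem. Sasaki [Sas91] used level ratios to bound the Metropolis algorithm from a worst-case start.

Jain and Mizgerd [JM24], building on [JS89, DL92], proved that the walk on matchings of a fixed size mixes rapidly when that size is a constant factor below the maximum. Lemma 1 uses their routes. We send these routes to a matching with one more edge, which gives a bound in terms of level ratios at every size below the maximum.

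Chen, Mikulincer, Reichman and Wein [CMRW23] use clique blow-ups and disjoint copies to defeat annealing on independent sets. Our parallel edges and copies play the same roles. The additional difficulty here is that the instance must remain easy for a population.

## 2 The two algorithms

Let $G$ have $n$ vertices and $m$ edges, with no loops or isolated vertices. Parallel edges are allowed and count as different edges. The solutions are the matchings of $G$, and the value of a matching is its size. Two matchings are neighbors if they differ in one edge.

An edge is *free* for a matching $x$ if both its ends are uncovered. Let $d(x)$ be the number of free edges, which [DI96] call the down degree. Their algorithm of Section 5 specializes as follows.

**"Go with the winners" with parameters $B$ and $t$**

- *Start:* Put $B$ particles on the empty matching.
- *Stage $k$:* The particles $x_1,\dots,x_B$ have size $k$. Stop if none has a free edge.
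  1. *Redistribution.* Create $B$ new particles independently. Each is a copy of $x_i$ with probability $d(x_i)/\sum_j d(x_j)$.
  2. *Randomization.* Each new particle independently inserts a uniformly random free edge and then makes $t$ *exchanges*. An exchange deletes a uniformly random edge of the matching and inserts a uniformly random free edge.

Each walk thus has $2t+1$ steps.

**Simulated annealing with schedule $(\alpha_i,\beta_i)_{i\ge1}$**

- *Start:* Take the empty matching.
- *Step $i$:* Choose an edge of $G$ uniformly. If it is free, insert it with probability $\alpha_i$. If it is in the matching, delete it with probability $\beta_i$.

The schedule is any sequence in $[0,1]^2$. It may depend on $G$ and may reheat, but it does not depend on the run. The Metropolis algorithm is the case $\alpha_i=1$, $\beta_i=1/\lambda$.

Let $h$ be the size of a maximum matching and $m_k$ the number of matchings of size $k$. Put
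$$r_k=m_k/m_{k+1},\qquad R=\max(1,r_{h-1}).$$
The sequence $m_k$ is log-concave [HL72], so $r_0\le r_1\le\dots\le r_{h-1}$.

Section 3 treats long walks. Section 4 describes the separating instances, and Sections 5 and 6 analyze the two algorithms on them.

## 3 Long walks cannot beat annealing

Fix $0<\delta<1/2$ and put $\rho=Bmn/\delta$. We call the walks *long* if at least one of the following holds.

1. For every size $1\le k<h$ and every starting matching of that size, $t$ exchanges give a distribution within total variation distance $\delta/(nB)$ of uniform.
2. $t\ge n^6m^3\rho^2\ln(2^m nB/\delta)$.

The first is the regime analyzed in [DI96]. The second assumes nothing about expansion, and its bound is polynomial in $m$, $B$ and $1/\delta$.

**Theorem 1** *Let $G$ be any graph, and suppose the walks are long.*

*(a) If $B\ge mR\ln(n/\delta)$, "Go with the winners" finds a maximum matching with probability at least $1-2\delta$.*

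*(b) If $B<\delta R/(mn)$, it does so with probability at most $2\delta$.*

The idea is that the walks mix at every level the population can afford to pass. The population therefore reaches the first level it cannot afford with almost no bias in its favor.

### 3.1 Analysis

On matchings of size $k$, an exchange moves from $X$ to $X'$ with probability $\sum_Z 1/(k\,d(Z))$, summed over $Z\subseteq X\cap X'$ of size $k-1$. This matrix is symmetric and positive semidefinite, and its nonzero entries are at least $1/(km)$.

**Lemma 1** *For $1\le k<h$, its spectral gap is at least $1/(n^6m^3r_{k-1}r_k)$.*

**Proof:** Let $M$ and $N$ be independent uniform matchings of sizes $k$ and $k+1$. The components of $M\oplus N$ are even cycles, even paths and odd paths. Call an odd path *positive* if its end edges are in $N$, and *negative* otherwise. There is one more positive path than there are negative ones.

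Call a matching $X$ of size $k$ *near* $(M,N)$ if:

- $M\cap N\subseteq X\subseteq M\cup N$;
- $X$ agrees with $M$ on all but at most two components; and
- at most two vertices are covered by both $M$ and $N$ but not by $X$.

A given $X$ is near at most $n^2m^2m_{k-1}$ pairs. Indeed, $Y=M\oplus N\oplus X$ has $k+1$ edges and at most two vertices of degree two. So it is a matching of size $k-1$ plus two edges. From $X$ and $Y$ we recover $M\cap N=X\cap Y$ and $M\oplus N=X\oplus Y$. It remains to name two components and the half of each that lies in $M$, which can be done in at most $n^2$ ways.

*Routes.* A *slide* deletes an $M$-edge and inserts an adjacent $N$-edge whose other end is uncovered. To *open* a positive path, slide along it from one end until its last $N$-edge $f$ is free. We can replace $M$-edges by $N$-edges in three ways.

- On an even path, slide from the end that $M$ leaves uncovered.
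- On a positive and a negative path together, open the positive path. Exchange an end edge of the negative path for $f$, and slide along the rest of it.
- On a cycle, open any positive path and exchange an $M$-edge of the cycle for $f$. Slide around the cycle, exchange $f$ for the last $N$-edge of the cycle, and undo the opening.

Each route has at most $n$ exchanges and visits only matchings near $(M,N)$.

*Combining routes.* Form pairs $(M_0,N_0)=(M,N),(M_1,N_1),\dots,(M_j,N_j)$ by switching the two halves of components. First switch the even components one at a time, in a fixed order. Then switch the negative paths in uniformly random order, each with a uniformly random positive path not yet switched.

Every $(M_i,N_i)$ has the same distribution as $(M,N)$. To see this, condition on $M\cap N$ and $M\oplus N$, which determine $j$. The pair is then a uniform choice of a half of each even component, together with an independent uniform choice of which odd paths are positive. By symmetry, both choices are still uniform and independent after $i$ switches. Put $(M_i,N_i)=(M_j,N_j)$ for $j<i<n$.

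The matching $M_j$ differs from $N$ on one positive path. Opening it and making at most one more exchange leads to $N^\circ$, defined as $N$ minus its first edge in a fixed order. Every exchange of this last route starts near $(M_j,N_j)$.

For a function $\phi$ on matchings of size $k$, let $\Gamma(X)=\sum(\phi(X)-\phi(X'))^2$, summed over all $X'$ one exchange away from $X$. We have used at most $n$ routes of length at most $n$, and may erase loops from each. By Cauchy–Schwarz,
$$\operatorname{Var}\phi\le \mathbb E\big(\phi(M)-\phi(N^\circ)\big)^2\le n^3\,\mathbb E\sum_{X\text{ near }(M,N)}\Gamma(X)\le n^5m^2\,\frac{m_{k-1}}{m_{k+1}}\,\mathbb E\,\Gamma(M).$$
The Dirichlet form of $\phi$ is at least $\mathbb E\,\Gamma(M)/(2km)\ge \mathbb E\,\Gamma(M)/(nm)$. □

**Proof of Theorem 1:** Consider a size $1\le k<h$ with $r_k\le\rho$. Under either definition of long walks, $t$ exchanges come within $\delta/(nB)$ of uniform. For the second definition this follows from Lemma 1 and $m_k\le2^m$. At a total cost of $\delta$ in probability, we may therefore assume that the particles are independent and uniform whenever such a size is reached.

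(a) Here $R\le\rho$, so this applies to every size below $h$. The mean of $d$ at size $k$ is $(k+1)/r_k\ge1/R$, and $d\le m$. Each particle thus has a free edge with probability at least $1/(mR)$. The algorithm stops at a given size below $h$ with probability at most $e^{-B/(mR)}\le\delta/n$.

(b) Here $R>\rho$. Let $k$ be least with $r_k>\rho$. Then $1\le k<h$, and the particles at size $k-1$ are independent and uniform. Let $p$ be the fraction of matchings of size $k-1$ that have a free edge. Counting insertions gives $km_k\le mp\,m_{k-1}$.

The first insertion of a given new particle produces a given matching $y$ with probability
$$\mathbb E\,\frac{\#\{i:x_i\subset y\}}{\sum_i d(x_i)}\le\frac{Bk}{m_{k-1}}\,\mathbb E\,\frac1{1+\mathrm{Bin}(B-1,p)}\le\frac{k}{p\,m_{k-1}}\le\frac m{m_k},$$
where $0/0=0$. Exchanges are doubly stochastic, so they preserve this bound. At most $(k+1)m_{k+1}$ matchings of size $k$ have a free edge. Some particle ends on one with probability at most $Bm(k+1)/r_k\le\delta$. □

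**Corollary 1** *Suppose the walks are long for $\delta=1/8$, and "Go with the winners" finds a maximum matching with probability at least $1/2$. Then the Metropolis algorithm with $\lambda=16mnB$ finds one in expected time polynomial in $m$ and $B$.*

**Proof:** Theorem 1(b) gives $\lambda\ge2R$. Maximum matchings therefore carry at least half of the stationary distribution, which is proportional to $\lambda^{|x|}$.

Jerrum and Sinclair [JS89] study a chain on weighted matchings that inserts, deletes and slides edges. For edge weights at least one, its inverse spectral gap is polynomial in the number of edges and the largest weight.

Merge each class of parallel edges into one edge, of weight $\lambda$ times their number. The Metropolis chain then has the same stationary distribution as theirs. It makes each possible insertion or deletion with probability at least $1/(m\lambda)$, and a slide is a deletion followed by an insertion. By comparison of Dirichlet forms, its inverse gap is polynomial in $m$ and $\lambda$. All stationary probabilities are at least $(2\lambda)^{-m}$, so the hitting time is polynomial too. □

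This argument needs only $\lambda\ge2R$. It therefore applies to the instance of [DI96], whose level ratios are stated there to be at most quadratic.

## 4 Short walks can beat annealing

Let $\ell$ be large, and put
$$g=4\ell+3,\qquad s=\ell g,\qquad c=s^2,\qquad L=s^{20},\qquad W=s^{200}.$$
We have not optimized the exponents.

A *bundle* of weight $w$ is a set of $w$ parallel edges. A *gadget* is a path of bundles $e_1,\dots,e_g$ whose weights $w_1,\dots,w_g$ are
$$1,\ W,\ 1,\quad\text{followed by $\ell$ repetitions of}\quad cW^2,\ W^3,\ cW^2,\ W .$$
Bundles of weights $1$, $W$, $cW^2$ and $W^3$ are called *light*, *medium*, *link* and *heavy*, respectively.

The *core* consists of $\ell$ disjoint gadgets, so it has $s$ bundles. The graph $G_\ell$ is the core together with $L$ isolated *padding* bundles of weight $W^6$. It has polynomially many edges in $\ell$.

**Theorem 2** *The following hold on $G_\ell$ as $\ell\to\infty$.*

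*(a) With $t=1$ and $W^{1.4}\le B\le W^{1.8}$, "Go with the winners" runs in polynomial time and finds a perfect matching with probability $1-o(1)$.*

*(b) Under every schedule fixed in advance, annealing visits a perfect matching in its first $2^\ell$ steps with probability at most $2^{-\ell}$.*

*(c) With walks that are long for $\delta=1/\ell$, and any $B\le2^\ell$, "Go with the winners" finds a perfect matching with probability $o(1)$.*

From now on we describe a matching by the bundles it uses. A gadget is *perfect* in the state $\{e_1,e_3,e_5,\dots,e_g\}$. This is its only state of size $2\ell+2$, and it uses both light bundles. A gadget is *loaded* in the state $\{e_2,e_5,e_7,\dots,e_g\}$, which consists of its $2\ell+1$ heavy and medium bundles.

Random insertions tend to load every gadget. An exchange in a loaded gadget can then do two rare things. It can replace $e_2$ by a light edge, after which one insertion makes the gadget perfect. Or it can replace $e_5$ by $e_4$, starting an uncovered vertex on a drift toward the far end.

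The second event is about $c/2$ times as likely as the first, so a single trajectory usually meets it first. A population sees both events in the same stage. Only the first creates a free edge, so only the first is selected.

Part (c) is immediate. Giving one gadget all its even bundles, and making the others perfect, shows that $R\ge Wc^{2\ell}$. Theorem 1(b) then applies.

Matchings of $G_\ell$ are the independent sets of its line graph. So Theorem 2 also separates the two algorithms for maximum independent set on simple graphs.

## 5 Analysis of "Go with the winners"

We prove Theorem 2(a). While a padding bundle is free, an insertion chooses a core edge with probability at most $s/W^3$. There are at most $4LB$ insertions in all. At a cost of $o(1)$, we may assume that padding is always chosen when it is free.

After $L$ stages the padding is then full and the core is empty. From here on, a particle $x$ and its size $k$ refer to the core only.

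A randomization phase first inserts a free core bundle, chosen in proportion to weight. With probability $(k+1)/(L+k+1)\le s/L$ it then makes an exchange in the core, which we call a *swap*. Otherwise it deletes and restores a padding edge.

Let $x'$ be the outcome of this phase from $x$. For a function $\phi$, put $T\phi(x)=d(x)\,\mathbb E\,\phi(x')$, or $0$ if $d(x)=0$. Given the present population, the new particles are independent, and each satisfies
$$\mathbb E\,\phi(\text{new particle})=\frac1\Delta\sum_i T\phi(x_i),\qquad \Delta=\sum_i d(x_i).\tag{1}$$

### 5.1 Loading the gadgets

Put $k_1=\ell^2$, $k_2=\ell(2\ell+1)$, $K=s^5$ and $F=W/K$. Call a particle *regular* if it has only heavy bundles, or if it has all $k_1$ heavy bundles and otherwise only medium ones.

We control the other particles by two weight functions:
$$\psi_1=F^{\,\#\text{link}+2\,\#\text{medium}+3\,\#\text{light}},\qquad \psi_2=(KW)^{\,2k_1-2\,\#\text{heavy}-\#\text{link}}\;F^{\,\#\text{light}}.$$
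The exponent of $KW$ counts the uncovered ends of heavy bundles, so both functions are at least $1$. Let $\psi(x)=\psi_1(x)$ if $|x|\le k_1$, and $\psi(x)=\psi_2(x)$ otherwise.

At size $k$, let $Z_k$ be the number of regular particles, and let $\Psi_k$ be the sum of $\psi$ over all particles.

**Lemma 2** *With probability $1-O(1/s)$, the algorithm reaches size $k_2$, and $\Psi_k\le s^{11}Z_k$ for all $k\le k_2$.*

The proof rests on a one-stage estimate. Put $\Lambda_k=W^3(k_1-k)$ for $k<k_1$, and $\Lambda_k=W(k_2-k)$ for $k_1\le k<k_2$. Put $\gamma_k=(1+s^{-2})^2$, except that $\gamma_{k_1}=K^2(1+s^{-2})^2$.

**Lemma 3** *Let $|x|=k<k_2$. If $\psi(x)<F^2$, then $T\psi(x)\le\gamma_k\Lambda_k\psi(x)$. If $x$ is regular, then $T\mathbf 1_{\rm regular}(x)\ge(1-s^{-2})\Lambda_k$.*

**Proof:** For regular $x$, the insertions that keep it regular have total weight $\Lambda_k$. A swap has probability at most $s^{-2}$, which proves the second claim.

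Inserting a bundle $e$ multiplies $\psi_j$ by a factor that depends only on its type. Let $\omega_j(e)$ be this factor times the weight $w(e)$.

| | heavy | link | medium | light |
|---|---|---|---|---|
| $\omega_1$ | $W^3$ | $W^3/s^3$ | $W^3/K^2$ | $W^3/K^3$ |
| $\omega_2$ | $W/K^2$ | $W/s^3$ | $W$ | $W/K$ |

A swap that deletes $e$ inserts $e'$ with probability at most $w(e')/w(e)$, since $e$ itself is free. In expectation it therefore multiplies $\psi_j$ by at most $\sum_{e'}\omega_j(e')/\omega_j(e)\le sK^3$. As $(s/L)\,sK^3\le s^{-2}$,
$$T\psi_j(x)\le(1+s^{-2})\,\psi_j(x)\sum_{e\text{ free}}\omega_j(e).\tag{2}$$

If $k\le k_1$, the hypothesis says that $x$ consists of heavy bundles and at most one link. For $k<k_1$, exactly $k_1-k$ heavy bundles are then free. The sum in (2), with $j=1$, is at most $W^3(k_1-k+s^{-2})$.

For $k\ge k_1$, the hypothesis implies that $x$ has at most one light bundle. Adding all free medium bundles to $x$ gives a matching with no perfect gadget, and hence of size at most $k_2$. So the sum in (2), with $j=2$, is at most $W(k_2-k+s^{-2})$.

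Finally, at $k=k_1$ the pair $(\psi_1(x),\psi_2(x))$ is $(1,1)$ or $(F,KW)$. In both cases $\psi_2(x)\le K^2\psi_1(x)$. □

**Proof of Lemma 2:** Let $Y_k=\Psi_k/Z_k$, so that $Y_0=1$. Suppose $Y_k\le s^{11}$. Then $\Psi_k\le s^{11}B<F^2$, and Lemma 3 applies to every particle. Since $\psi\ge1$, it gives
$$\Delta\le\gamma_k\Lambda_k\Psi_k.\tag{3}$$

Put $\xi=(1-s^{-2})B\Lambda_kZ_k/\Delta$. By (3), $\xi\ge B/(2s^{21})$. By (1) and Lemma 3, conditionally on the present population,
$$\mathbb E\,Z_{k+1}\ge\xi,\qquad \mathbb E\,\Psi_{k+1}\le\gamma_k(1-s^{-2})^{-1}\xi\,Y_k .$$
By the Chernoff bound, the event $A_k=\{Z_{k+1}\ge(1-s^{-2})\xi\}$ fails with probability at most $e^{-s}$. Moreover,
$$\mathbb E\,[Y_{k+1}\mathbf 1_{A_k}]\le\gamma_k(1-s^{-2})^{-2}\,Y_k .$$

Set $Y$ to zero permanently if some $A_k$ fails, and freeze it if it exceeds $s^{11}$. Dividing by the accumulated factors $\gamma_k(1-s^{-2})^{-2}$ then gives a nonnegative supermartingale. Since $k_2\le s$, the product of all these factors is at most $2K^2=2s^{10}$. So $Y$ exceeds $s^{11}$ with probability at most $2/s$. □

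### 5.2 Completing the gadgets

Call a particle *alive* if it has a free edge. Call it *ready* if:

- one gadget is perfect except for one missing light bundle; and
- every other gadget is either perfect or has $2\ell+1$ bundles, none of them light.

A ready particle is *clean* if all gadgets of this last kind are loaded.

A gadget with $2\ell+1$ bundles has a free edge only if it is the perfect state minus one bundle. Hence every ready particle has $d=1$.

**Lemma 4** *With probability $1-o(1)$, at every size $k_2+j$ with $0\le j<\ell$, there are alive particles, all of them are ready, and at least a fraction $s^{-48}$ of them are clean.*

**Proof:** Start with $j=0$. On the event of Lemma 2, no particle has two light bundles, and at most $s^{11}B/F$ have one. An alive particle extends to size $k_2+1$, and that extension has a perfect gadget. So the particle has exactly one light bundle, and the free bundle is the other light bundle of that gadget. Counting sizes shows that the particle is ready.

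A regular particle $x$ of size $k_2-1$ becomes clean if it inserts its last medium bundle and then swaps some $e_2$ for a light bundle. Thus
$$T\mathbf 1_{\rm clean}(x)\ge W\cdot\frac{\ell}{L+k_2}\cdot\frac2{W+2}\ge\frac1L .$$
Given $Y_{k_2-1}\le s^{11}$, equations (1) and (3) show that each new particle is clean with probability at least $1/(2s^{11}LW)$. With probability $1-o(1)$, at least $B/(4s^{11}LW)$ are clean. They make up at least a fraction $s^{-47}/4$ of the alive particles.

Now consider a ready particle at size $k=k_2+j$, with $j<\ell-1$. Its first insertion is forced and leaves no free edge. It can become alive again only through a swap.

A swap in a perfect gadget restores that gadget. A swap in another gadget introduces at most one light bundle. It creates a free edge only if the result is $\{e_5,e_7,\dots,e_g\}$ plus one light bundle, and then the gadget must have been loaded.

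So every alive outcome is ready, and it is clean if its parent was. The outcome is alive with probability $q$ times the number of loaded gadgets, where
$$q=\frac{2}{(L+k+1)(W+2)}\ge\frac1{LW}.$$
This probability is at most $p=q(\ell-j-1)$, with equality for clean parents.

Redistribution is uniform over the alive particles. If a fraction $\theta\ge s^{-48}$ of them are clean, each new particle is clean with probability at least $\theta p$ and alive with probability at most $p$. Here $\theta pB\ge s^{12}$.

By Chernoff bounds, the new fraction is at least $\theta(1-1/s)/(1+1/s)$, except with probability $e^{-s}$. Over fewer than $\ell$ stages, the fraction falls by less than a factor of two. It therefore stays above $s^{-48}$. □

A ready particle of size $k_2+\ell-1$ is one edge short of a perfect matching, and the next stage inserts that edge. There are $L+k_2+\ell$ stages, each taking polynomial time. This proves Theorem 2(a).

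## 6 Analysis of simulated annealing

We prove Theorem 2(b). Let $\mu$ be the total weight of a gadget, and define two random operations on it.

- $\mathsf I$ *proposes* $e_i$ with probability $w_i/\mu$, and occupies it if it is free.
- $\mathsf D$ picks one of the $g$ bundles uniformly and vacates it.

On the core, step $i$ of annealing amounts to choosing at most one operation. For each gadget, $\mathsf I$ is chosen with probability $\alpha_i\mu/m$ and $\mathsf D$ with probability $\beta_i g/m$. These probabilities sum to less than one because of the padding, and they do not depend on the state. Given the sequence of operations, the gadgets evolve independently.

**Lemma 5** *Any fixed word of at most $2^\ell$ operations, applied to an empty gadget, leaves it perfect with probability at most $36/\ell$.*

Theorem 2(b) follows, since a union bound over times gives $2^\ell(36/\ell)^\ell\le2^{-\ell}$.

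To prove the lemma, call a run of consecutive $\mathsf I$'s *long* if it has length at least $\mu/\sqrt W$. A long run fails to propose a given non-light bundle with probability at most $e^{-\sqrt W}$.

Put a $\mathsf D$ at the start of the word and a long run at its end. This cannot lower the probability of ending perfect. Cut the word after each maximal long run, and call the pieces *rounds*. A round is *cold* if it contains exactly one $\mathsf D$, and *hot* otherwise. Call a gadget *locked* if it contains $e_2$. A locked gadget has no light bundle.

**Lemma 6** *A locked gadget is locked at the end of any sequence of at most $2^\ell+1$ cold rounds, with probability at least $1-17\ell/c$.*

**Proof of Lemma 5:** First consider any round that starts with no light bundle. Take one of its short runs, followed by $i\ge1$ of the round's deletions. The probability that this run proposes $e_1$ and none of those deletions picks $e_1$ is at most $W^{-1/2}(1-1/g)^i$. The same holds for $e_3$. So a light bundle is present after the last deletion with probability at most $2g/\sqrt W$.

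The long run proposes $e_2$ before either light bundle, except with probability at most $2/W+e^{-\sqrt W}$. The round therefore ends locked with probability at least $1-3g/\sqrt W$.

Next, a hot round ends locked with probability at least $1/(2g^2)$ from any state. It suffices that its last two deletions pick $e_1$ and then $e_3$, that $e_1$ is not proposed between them, and that the long run proposes $e_2$ before either light bundle.

Group the rounds into blocks, starting a block at the first round and at every later hot round. Let $p_i$ be the probability of being unlocked after block $i$, and put $\varepsilon=18\ell/c$. The two estimates above and Lemma 6 give
$$p_1\le\varepsilon,\qquad p_{i+1}\le\Big(1-\frac1{2g^2}\Big)p_i+\varepsilon .$$
Hence $p_i\le2g^2\varepsilon=36/\ell$ for all $i$. A perfect gadget is unlocked. □

**Proof of Lemma 6:** Write $x\preceq y$ if every even bundle of $x$ is in $y$ and every odd bundle of $y$ is in $x$. Vacating the same bundle in both states preserves this order. So does proposing the same bundle, since the neighbors of a bundle have the opposite parity. Being locked is an increasing property, and the loaded state is the least locked state.

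Define a comparison process that starts loaded and uses the same random choices. It continues each run of $\mathsf I$'s indefinitely, and so ends each round in a maximal matching. Except with probability $ge^{-\sqrt W}$ per round, the original run proposes every even bundle. The continuation then adds only odd bundles, so the comparison process stays below the real one. It is enough to show that the comparison process ends locked.

For $1\le a\le b\le2\ell+1$, let $[a,b]$ be the state consisting of $e_{2a},e_{2a+2},\dots,e_{2b}$ and all odd $e_i$ with $i\le2a-3$ or $i\ge2b+3$. The loaded state is $[1,1]$.

Say that $e'$ *displaces* $e$ in a round if the deletion picks $e$ and $e'$ is then proposed before $e$. Define two birth-and-death chains on $\{1,\dots,2\ell+1\}$, both started at $1$. For $1\le i\le2\ell$:

- $a$ moves from $i$ to $i+1$ when $e_{2i-1}$ displaces $e_{2i}$, and from $i+1$ to $i$ on the reverse displacement;
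- $b$ moves from $i$ to $i+1$ when $e_{2i+2}$ displaces $e_{2i+3}$, and from $i+1$ to $i$ on the reverse displacement.

In state $[a,b]$, only deleting $e_{2a-3}$, $e_{2a}$, $e_{2b}$ or $e_{2b+3}$ frees a second bundle. Checking these cases shows that the comparison process equals $[a,b]$ until the first *collapse*. This is a round that starts with $a=b$ and in which a neighbor displaces $e_{2a}$.

Let $\sigma$ and $\pi$ be the reversible measures of $a$ and $b$, with $\sigma(1)=\pi(1)=1$. Their successive ratios are $w_{2i-1}/w_{2i}$ and $w_{2i+2}/w_{2i+3}$. Therefore
$$\sigma(i)\le c^{2-i}/W\quad(i\ge2),\qquad \pi(2j+1)=c^{2j},\qquad\pi(2j+2)=c^{2j+1}/W .$$

Let $\tau$ be the first time that $b=2\ell+1$. The hitting time formula for birth-and-death chains gives
$$\mathbb E\,\tau=\sum_{i=1}^{2\ell}\frac{\pi(1)+\dots+\pi(i)}{\pi(i)\Pr[i\to i+1]}\le\frac{8\ell gW}{c}.$$
Indeed, for $i\in\{2j+1,2j+2\}$ the numerator is at most $2c^{2j}$ and the denominator is at least $c^{2j+1}/(2gW)$.

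In each round, independently of the past, a light bundle displaces $e_2$ with probability at most $2/(gW)$. So this happens by time $\tau$ with probability at most $16\ell/c$. If it does not happen, then $a=1$ and there is no collapse up to time $\tau$.

A collapse after $\tau$ requires $a>\ell$ or $b\le\ell$. A chain with reversible measure $\nu$, started at $i$, is at $j$ at any fixed time with probability at most $\nu(j)/\nu(i)$. Apply this to $a$ from time $0$ and to $b$ from time $\tau$. Each of the two events then has probability at most $c^{-\ell}$ per round. The same inequality shows that $a\ne1$ at the end with probability at most $2/W$.

If there is no collapse and $a=1$ at the end, the comparison process ends locked. The total probability of failure is at most
$$\frac{16\ell}{c}+\frac2W+(2^\ell+1)\big(2c^{-\ell}+ge^{-\sqrt W}\big)\le\frac{17\ell}{c}.\qquad\square$$

## 7 Conclusions and Future Research

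For matchings, the mixing that makes "Go with the winners" easy to analyze also removes any superpolynomial advantage over the Metropolis algorithm. With short walks such an advantage exists. A population can select a rare good move without exposing any one lineage to a long sequence of random moves.

Theorem 2 leaves three questions open. The first is whether the separation holds for matchings in simple graphs. The second is whether some family gives a separation against schedules that react to the run, since our proof needs the schedule fixed in order to make the gadgets independent. The third is whether the upper limit on $B$ can be removed. Larger populations contain lineages with several rare moves, which our analysis does not control.
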